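\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[ruled]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathcal H}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\cyl}{cyl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\LP}{LP}
\DeclareMathOperator{\IP}{IP}

\begin{document}

\title{Dichotomies for Piecewise Linear Extensions of Linear and Integer Programming with Fixed Number of Variables}
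\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Gamma$ be a finite set of piecewise linear cost functions with rational coefficients, not necessarily convex or continuous. We extend linear programming by positively weighted terms $f(Ax+b)$ with $f\in\Gamma$, and classify the complexity of every such extension in terms of the number $d$ of variables. If $\Gamma$ satisfies a decidable geometric condition, then Megiddo's theorem extends: for fixed $d$, linearly many arithmetic operations suffice to find the infimum and to decide whether it is attained. Otherwise the problem is W[1]-hard in $d$, and under the Exponential Time Hypothesis the exponent of the running time must grow linearly with $d$. For integer variables we prove a corresponding dichotomy, between fixed-parameter tractability as in Lenstra's theorem and W[1]-hardness.
\end{abstract}

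\section{Introduction}

A \emph{valued constraint satisfaction problem} (\emph{VCSP}) asks to minimise a sum of cost functions. The central aim of the area is to understand how the complexity of this task depends on the cost functions that are allowed. Over the rational numbers, a natural setting for this question is given by the \emph{piecewise linear} (\emph{PL}) cost functions \cite{BMVrelax}. These may be discontinuous and may take the value $+\infty$, so they include all semilinear constraints.

Bodirsky, Mamino, and Viola \cite{BMV} showed that the VCSP for PL cost functions is in P for every fixed number $d$ of variables. They placed this result next to two classical ones: Megiddo's algorithm for \textsc{Linear Programming} \cite{Megiddo} and Lenstra's algorithm for \textsc{Integer Programming} \cite{Lenstra}. There is, however, an important difference. The algorithm of \cite{BMV} visits all cells of a hyperplane arrangement, and the number of cells is in general a polynomial of degree $d$. Megiddo's algorithm is linear for every $d$, and the exponent in Lenstra's algorithm does not depend on $d$ either. Which PL cost functions admit algorithms of this stronger kind?

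Convex PL cost functions do \cite{Zemel,Lenstra}, and Lenstra's theorem has been extended to convex semialgebraic sets \cite{KP}. Amenta \cite{Amenta94,Amenta96} connected linear-time optimisation with Helly-type theorems, also for certain non-convex families. On the other side, several individual problems are known to be W[1]-hard in the dimension, among them maximum feasible subsystem \cite{GKR}, norm maximisation over polytopes \cite{KKW}, and positivity of two-layer ReLU networks \cite{FGHS}. When the number of variables is unrestricted, the extensions of linear programming by semilinear \emph{constraints} have been classified: they are in P if all constraints are essentially convex, and NP-hard otherwise \cite{BJO} (see also \cite{JT}). We are not aware of an earlier classification in terms of the number of variables, even for constraints.

In this paper we give such a classification. Fix a finite set $\Gamma$ of PL cost functions, and allow a linear program to contain, besides its inequalities and its linear objective, positively weighted terms $f(Ax+b)$ with $f\in\Gamma$. We isolate a decidable property of cost functions, which we call \emph{tameness}. If all functions in $\Gamma$ are tame, then for fixed $d$ the problem can be solved with linearly many arithmetic operations. Otherwise it is W[1]-hard in $d$, and under the Exponential Time Hypothesis (ETH) the algorithm of \cite{BMV} is optimal up to a constant factor in the exponent (Theorem~\ref{thm:main}). Over the integers, a slightly stronger property separates the fixed-parameter tractable cases from the W[1]-hard ones (Theorem~\ref{thm:int}).

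The dividing line is not convexity. The constraints
\[t\in[0,1]\cup[2,3],\qquad t\in(-\infty,0]\cup\{1\},\qquad s=0\ \vee\ t\ge0\]
are tame, and so is every cost function that is convex and continuous on each of finitely many disjoint polytopes and infinite elsewhere. All of these can be applied to arbitrary affine forms and mixed in one instance. In contrast, the constraint $t\in(-\infty,0]\cup[1,2]$ alone makes the problem W[1]-hard.

\section{Preliminaries}

All cost functions, affine maps, and polyhedral sets have rational coefficients. We regard them as defined over $\R$; this changes neither infima nor their attainment. Unless stated otherwise, distances refer to the maximum norm. We write $\overline P$ for the closure of $P$, and $\rec K$ for the recession cone of a closed polyhedron $K$. We often use that linear images of closed polyhedra are closed, and that disjoint closed polyhedra have positive distance.

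\begin{definition}
A function $f\colon\R^k\to\R\cup\{+\infty\}$ is \emph{piecewise linear} if there is a finite set $\HH$ of hyperplanes such that $f$ is affine or identically $+\infty$ on each (relatively open) cell of the arrangement of $\HH$. We say that $\HH$ is \emph{adapted} to $f$. The cells of full dimension are the \emph{open cells}. The set where $f$ is finite is denoted by $\dom f$.
\end{definition}

A relation is identified with the function that is $0$ on it and $+\infty$ elsewhere. Let $\iota$ be the unary relation $t\geq0$.

\begin{definition}
Let $\Gamma$ be a finite set of PL functions. An instance $I$ of $\LP(\Gamma)$ is an expression
\[\phi(x)=c\cdot x+\sum_{i=1}^n w_i\,f_i(\alpha_i(x))\]
in $d$ variables, where $c\in\Q^d$, $w_i\in\Q_{>0}$, $f_i\in\Gamma\cup\{\iota\}$, and the $\alpha_i$ are affine maps. The task is to find the infimum of $\phi$ over $\Q^d$ and to decide whether it is attained. The problem $\IP(\Gamma)$ is the same with $\Z^d$ in place of $\Q^d$. Numbers are written in binary, and $|I|$ is the length of $I$.
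\end{definition}

Hardness results refer to the question whether the infimum is at most a given rational number. We freely add constants to $\phi$.

\begin{definition}
Let $g$ be a PL function on $\R^m$. The \emph{bodies} of $g$ are the connected components of the closure of the interior of $\dom g$. A \emph{chamber} of $g$ is a non-empty open polyhedron $P$ on which $g$ agrees with an affine function, denoted by $\ell_P$. A convex body $K$ is a closed polyhedron; we write $L_K$ for the linear span of $\rec K$, and call
\[\cyl K:=K+L_K=K-\rec K\]
the \emph{cylinder} of $K$.
\end{definition}

Every chamber lies in a body. An open cell that meets a body is a chamber, and each body is the union of the closures of the open cells in it.

\begin{definition}\label{def:tame}
A \emph{section} of $f$ is a function $f\circ\alpha$, where $\alpha$ is an affine map. The function $f$ is \emph{tame} if every section $g$ of $f$ satisfies the following conditions.
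\begin{enumerate}[(T1)]
\item Every body of $g$ is convex.
\item Distinct bodies of $g$ have disjoint cylinders.
\item If $P$ is a chamber in the body $K$, then $g\geq\ell_P$ on a neighbourhood of $\overline P+L_K$.
\end{enumerate}
It is \emph{strongly tame} if, in addition, every section is finite and continuous on the interior of each of its bodies.
\end{definition}

Only finitely many sections have to be inspected. Fix $\HH$ adapted to $f$. A \emph{flat} is a non-empty intersection of members of $\HH$, or the whole space. The restrictions of $f$ to the flats are its \emph{principal sections}. Each flat is equipped with affine coordinates and with the arrangement induced by $\HH$.

Given a section $f\circ\alpha$, let $F$ be the smallest flat that contains the image of $\alpha$. The \emph{walls} of $f\circ\alpha$ are those preimages $\alpha^{-1}(H)$, $H\in\HH$, that are hyperplanes. If $x$ lies on no wall, then every $H\in\HH$ through $\alpha(x)$ contains $F$. Hence
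\begin{equation}\label{eq:wall}
x\text{ lies on no wall}\quad\Longrightarrow\quad\alpha(x)\text{ lies in an open cell of }F.
\end{equation}

\begin{proposition}\label{prop:decide}
In Definition~\ref{def:tame} it suffices to consider principal sections, and chambers that are open cells. In particular, tameness and strong tameness are decidable.
\end{proposition}

\begin{proof}
Assume the restricted conditions, and let $\alpha$ and $F$ be as above. By \eqref{eq:wall}, the bodies of $f\circ\alpha$ are the sets $K'=\alpha^{-1}(K)$ with non-empty interior, where $K$ is a body of $f|_F$. The linear part of $\alpha$ maps $L_{K'}$ into $L_K$. This gives (T1) and (T2).

Let $P'\subseteq K'$ be a chamber. Then $\overline{P'}$ is covered by the closures of the non-empty sets $P''=P'\cap\alpha^{-1}(P)$, where $P\subseteq K$ is an open cell. For each of them, $\ell_{P'}=\ell_P\circ\alpha$, and $\alpha$ maps $\overline{P''}+L_{K'}$ into $\overline P+L_K$. This gives (T3).

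Every facet of $K$ lies in some $H\in\HH$ that does not contain $F$. If $\alpha$ mapped an interior point of $K'$ to this facet, its whole image would lie in $H$, contrary to the choice of $F$. So $\alpha(\inte K')\subseteq\inte K$, and finiteness and continuity are inherited as well.

The bodies of a principal section can be computed from its cells, and the restricted conditions are then first-order sentences over $(\Q;<,+,1)$.
\end{proof}

\begin{example}
Convex PL functions are strongly tame, and so are the tame examples from the introduction. The relation $t\ne0$ is tame but not strongly tame. The function that is $0$ on $(-\infty,0]$, takes the value $a$ at $1$, and is infinite elsewhere is tame if, and only if, $a\geq0$. The relation
\[(|s|\le1\wedge t\geq2)\ \vee\ (|t|\le1\wedge s\geq2)\]
violates (T2), although all its sections in one variable satisfy (T1)--(T3).
\end{example}

We now list the known results that we use. A \emph{convex sum} is a function $\R^d\to\R$ given as a sum of $O(n)$ maxima, each of $O(1)$ affine functions.

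\begin{theorem}[Megiddo \cite{Megiddo}, Zemel \cite{Zemel}]\label{thm:MZ}
For fixed $d$, a convex sum can be minimised subject to $O(n)$ weak linear inequalities with $O(n)$ arithmetic operations. The algorithm returns a minimiser, or reports infeasibility or unboundedness.
\end{theorem}

A system of $O(n)$ weak and strict inequalities can be tested for feasibility within the same bound, by maximising a common slack in the strict ones. If it is infeasible, then $O(n)$ operations also yield an infeasible subsystem of size at most $d+1$. Indeed, split the system into $d+2$ groups of nearly equal size. By Helly's theorem it remains infeasible without one of the groups; delete that group and repeat.

\begin{theorem}\label{thm:helly}
Let $\mathcal F$ be a finite family of subsets of $\R^d$.
\begin{enumerate}[(a)]
\item \textup{(Amenta \cite{Amenta96})} Suppose that the intersection of every non-empty subfamily is a union of at most $N$ disjoint compact convex sets. If $\mathcal F$ has no common point, then some $N(d+1)$ or fewer members have no common point.
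\item \textup{(Doignon \cite{Doignon})} If the members are convex and have no common point in $\Z^d$, then some $2^d$ or fewer members have no common point in $\Z^d$.
\end{enumerate}
\end{theorem}

The next statement is a special case of the deterministic construction of $\varepsilon$-nets.

\begin{theorem}[Matou\v{s}ek \cite{Matousek}]\label{thm:net}
Fix $d$ and $r$. Given $Z_1,\dots,Z_n\subseteq\R^d$, each a Boolean combination of $O(1)$ half spaces, one can compute with $O(n)$ operations a set $R$ of $O(1)$ indices such that every point of $\bigcap_{i\in R}Z_i$ lies outside at most $n/r$ of the sets $Z_i$.
\end{theorem}

The problem $k$-\textsc{Sum} asks whether one can pick one integer from each of $k$ given lists so as to obtain a given sum.

\begin{theorem}[\cite{DF,ALW,PW}]\label{thm:ksum}
$k$-\textsc{Sum} is W[1]-hard with parameter $k$. Under ETH there is $\gamma>0$ such that, for all large $k$, it cannot be solved in time $O(|I|^{\gamma k})$.
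\end{theorem}

\section{Linear Programming with Tame Cost Functions}\label{sec:alg}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite set of PL functions.
\begin{enumerate}[(1)]
\item If every function in $\Gamma$ is tame, then for every fixed $d$ the problem $\LP(\Gamma)$ can be solved deterministically with $O(n)$ arithmetic operations. In the bit model it can be solved in time $C(d)\,|I|^{O(1)}$, where $C$ is computable and the exponent does not depend on $d$.
\item Otherwise $\LP(\Gamma)$ is W[1]-hard with parameter $d$. Under ETH there is $\gamma>0$ such that, for all large $d$, the instances with $d$ variables cannot be solved in time $O(|I|^{\gamma d})$.
\end{enumerate}
\end{theorem}

We prove (1) in this section and (2) in the next. The plan for (1) is to cover $\dom\phi$ by boundedly many hyperplanes and boundedly many polyhedra, in each of which $\phi$ behaves like a convex sum. In this section $\Gamma$ consists of tame functions, and constants hidden in the $O$-notation may depend on $\Gamma$ and $d$.

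For each body $K$ of a principal section of a function in $\Gamma\cup\{\iota\}$, fix a linear map $\pi_K$ with kernel $L_K$. Then $\pi_K(K)=\pi_K(\cyl K)$ is a polytope. We scale $\pi_K$ so that this polytope has diameter at most $1$.

\begin{lemma}\label{lem:eps}
There is a rational $\varepsilon>0$, depending only on $\Gamma$, such that the following holds for every principal section $g$ and every body $K$ of $g$.
\begin{enumerate}[(a)]
\item For every other body $K'$ there is an affine function that maps $\cyl K$ into $[-1,-\varepsilon]$ and $\cyl K'$ into $[\varepsilon,1]$.
\item For every other body $K'$ we have $\dist(\pi_K(K),\pi_K(K'))>\varepsilon$.
\item If $P\subseteq K$ is an open cell and $\dist(\pi_K(y),\pi_K(\overline P))\le2\varepsilon$, then $g(y)\geq\ell_P(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (T2), the images of $K$ and $K'$ modulo $L_K+L_{K'}$ are disjoint polytopes. Separating them strictly gives (a). Also by (T2), the closed polyhedra $\pi_K(K)$ and $\pi_K(K')$ are disjoint, which gives (b). By (T3), the closure of $\{g<\ell_P\}$ is a finite union of closed polyhedra that misses $\overline P+L_K$. So its image under $\pi_K$ has positive distance from $\pi_K(\overline P)$, which gives (c). There are only finitely many choices of $g$, $K$, $K'$, and $P$.
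\end{proof}

Fix an instance $\phi$. We regard $\alpha_i$ as a map into the smallest flat containing its image, and write $g_i$ for the corresponding principal section of $f_i$. Put
\[Z_i:=\bigcup_{K\text{ body of }g_i}\alpha_i^{-1}(\cyl K).\]
By \eqref{eq:wall}, every point of $\dom\phi\setminus Z_i$ lies on a wall of the $i$-th term. If $S$ is a set of terms and $x\in Z_S:=\bigcap_{i\in S}Z_i$, then for every $i\in S$ there is a unique body $K_i$ with $\alpha_i(x)\in\cyl K_i$. We call $(K_i)_{i\in S}$ the \emph{pattern} of $x$. The points with a given pattern form a closed polyhedron. We write $Z$ for the intersection of all $Z_i$.

\begin{lemma}\label{lem:patterns}
There is a computable bound $N$, depending only on $\Gamma$ and $d$, on the number of patterns of points of $Z_S$.
\end{lemma}

\begin{proof}
Number the bodies of each $g_i$ with elements of $\{1,\dots,\nu\}$, where $\nu\geq2$ depends only on $\Gamma$. Let $X_1\subseteq Z_S$ consist of at least $\nu^T$ points with distinct patterns. For $t=1,\dots,T$ choose a term $i_t\in S$ on which the patterns in $X_t$ do not all agree. Partition $X_t$ according to the body at $i_t$, let $X_{t+1}$ be a largest class, and choose $x_t\in X_t\setminus X_{t+1}$.

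Let $\kappa(t,s)$ be the number of the body of $x_s$ at the term $i_t$, and let $\kappa_t$ be the number shared by the points of $X_{t+1}$. Colour each pair $s<t$ by the triple $(\kappa(t,s),\kappa(t,t),\kappa_t)$. By Ramsey's theorem we can pass to a subsequence, whose length tends to infinity with $T$, on which
\[\kappa(t,s)=a_-\ \text{ for } s<t,\qquad \kappa(t,t)=a_0,\qquad \kappa(t,s)=a_+\ \text{ for } s>t,\]
with $a_0\neq a_+$. Renumber this subsequence consecutively. If $a_-=a_+$, let $Y$ consist of all its points. Otherwise let $Y$ consist of its points with even index.

Any two points of $Y$ are now distinguished by a term that uses only two bodies on all of $Y$. In the first case take the term belonging to one of the two points, and in the second case a term with an odd index between theirs. By Lemma~\ref{lem:eps}(a), for distinct $y,y'\in Y$ there is therefore an affine function $u$ with $|u|\le1$ on $Y$ and $|u(y)-u(y')|\geq2\varepsilon$.

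Equip the span of $Y-Y$ with the norm whose unit ball is $\conv(Y-Y)$. The linear part of $u$ has norm at most $2$, so all distances in $Y$ lie between $\varepsilon$ and $1$. Comparing volumes of balls gives $|Y|\le(1+2/\varepsilon)^d$. Hence $T$ is bounded.
\end{proof}

The next proof uses Clarkson's method \cite{Clarkson}, derandomised as in \cite{CM}.

\begin{lemma}\label{lem:search}
Let $Q$ be a closed polyhedron with $O(1)$ constraints. With $O(n)$ operations one can find either a point of $Q\cap Z$, or a set $S$ of $O(1)$ terms with $Q\cap Z_S=\emptyset$.
\end{lemma}

\begin{proof}
Put $h=N(d+1)$. We first observe that if $C$ is convex and $B$ is an inclusion-minimal set of terms with $C\cap Z_B=\emptyset$, then $|B|\le h$. Indeed, choose a point of $C\cap Z_{B\setminus\{i\}}$ for each $i\in B$, and let $C'$ be the convex hull of these points. By Lemma~\ref{lem:patterns}, Theorem~\ref{thm:helly}(a) applies to the sets $C'\cap Z_i$, $i\in B$.

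Order $\R^d$ by Euclidean norm, breaking ties lexicographically. If $Q\cap Z_S\neq\emptyset$, let $x_S$ be its least point. The points that precede a given point form a convex set. By the observation there is thus a set $B$ of at most $h$ terms such that either $Q\cap Z_B=\emptyset$, or $x_B$ is the least point of $Q\cap Z$.

We compute the least point of $Q\cap Z$, or a set $S$ as required, by recursion. Instances of bounded size are solved by inspecting all patterns. For larger ones apply Theorem~\ref{thm:net} with $r=4h(h+1)$, put $S=R$, and repeat the following round. Solve the problem for the terms in $S$ recursively. Stop if $Q\cap Z_S=\emptyset$ or $x_S\in Z$. Otherwise add to $S$ all terms $i$ with $x_S\notin Z_i$; there are at most $n/r$ of them.

One of the added terms belongs to $B$. For otherwise $x_S\in Q\cap Z_B$, and since $x_B\in Q\cap Z_S$ we would get $x_S=x_B\in Z$. So there are at most $h+1$ recursive calls, each with at most $|R|+hn/r$ terms. For large $n$ their total size is at most $n/2$, and the cost is $O(n)$.
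\end{proof}

\begin{definition}
A \emph{window} is a closed polyhedron $Q$ with $O(1)$ constraints, together with a point $q\in Q\cap Z$ whose pattern $(K_i)$ satisfies
\[\|\pi_{K_i}\alpha_i(x)-\pi_{K_i}\alpha_i(q)\|\le\varepsilon\qquad\text{for all }x\in Q\text{ and all }i.\]
\end{definition}

\begin{lemma}\label{lem:cover}
With $O(n)$ operations one can compute $O(1)$ windows and $O(1)$ hyperplanes that together cover $\dom\phi$.
\end{lemma}

\begin{proof}
We cover $Q\cap\dom\phi$ recursively, starting with $Q=\R^d$. Apply Lemma~\ref{lem:search}. If it returns a set $S$, output the walls of the terms in $S$. Otherwise it returns a point $x_0$, with pattern $(K_i)$. Let $C$ be the polyhedron of all points of $Q\cap Z$ with this pattern. Let $\mathcal U$ be the set of the $O(n)$ linear forms that are coordinates of the linear parts of the maps $\pi_{K_i}\alpha_i$. Then $|u(x-x_0)|\le1$ for all $x\in C$ and $u\in\mathcal U$.

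Choose a basis $u_1,\dots,u_s\in\mathcal U$ of the span of $\mathcal U$ greedily, each $u_j$ having the largest Euclidean distance from the span of its predecessors (an approximate barycentric spanner in the sense of \cite{AK}). With respect to the unnormalised Gram--Schmidt basis, every $u\in\mathcal U$ has coefficients of absolute value at most $1$. Hence, if $u=\sum_ja_ju_j$, then $|a_j|\le1+\sum_{l>j}|a_l|$, and so $\sum_j|a_j|\le2^d$.

Cover $Q$ by $O(1)$ closed parts of two kinds. Those of the first kind are given by one additional constraint $\pm u_j(x-x_0)\geq2$. In those of the second kind, each $u_j(x-x_0)$ is confined to a subinterval of $[-2,2]$ of length at most $2^{-d}\varepsilon$. Use Theorem~\ref{thm:MZ} to find a point of $C$ in every part that has one. Such a part is of the second kind, so it forms a window with this point, and we output it. On the other parts we recurse.

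The patterns found along a branch of the recursion are distinct. By Lemma~\ref{lem:patterns}, the recursion has depth at most $N$.
\end{proof}

To treat a window we need subgradients. We obtain them by lexicographic differentiation \cite{Nesterov}.

\begin{lemma}\label{lem:subgr}
Let $\psi_1,\psi_2$ be convex sums and let $C$ be a closed polyhedron with $O(n)$ constraints. Suppose that
\[\theta(y):=\inf_{x\in C}\big(\psi_1(x)+\psi_2(x+y)\big)\]
is finite at $0$. With $O(n)$ operations one can find a non-zero subgradient of $\theta$ at $0$, or conclude that $\theta$ is constant near $0$.
\end{lemma}

\begin{proof}
The function $\theta$ is convex and PL, and it is finite everywhere because $\psi_2$ is Lipschitz. If $x^*$ attains $\theta(y_0)$, then the directional derivative of $\theta$ at $y_0$ is
\[\theta'(y_0;y)=\min_u\big(\psi_1'(x^*;u)+\psi_2'(x^*+y_0;u+y)\big),\]
where $u$ ranges over the tangent cone of $C$ at $x^*$. This is a function of the same form as $\theta$, obtained by keeping the linear parts of the active constraints and of the active affine functions. By Theorem~\ref{thm:MZ} it can be constructed and evaluated with $O(n)$ operations.

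Let $p_0=\theta'(0;\cdot)$. If $p_0\le0$ at all unit vectors and their negatives, then $p_0=0$ by sublinearity, and $\theta$ is constant near $0$. Otherwise choose a basis $y_1,\dots,y_d$ with $p_0(y_1)>0$, and put $p_j=p_{j-1}'(y_j;\cdot)$. Each $p_j$ is sublinear, $p_j\le p_{j-1}$, and $p_j(\pm y_j)=\pm p_{j-1}(y_j)$. It follows that $p_d(y_j)+p_d(-y_j)\le0$ for all $j$, so $p_d$ is linear. As $p_d\le p_0$ and $p_d(-y_1)<0$, it is a non-zero subgradient.
\end{proof}

\begin{lemma}\label{lem:window}
Given a window $(Q,q)$, one can compute with $O(n)$ operations a value $v\in\Q\cup\{\pm\infty\}$ with $\inf\phi\le v$, and do one of the following:
\begin{enumerate}[(i)]
\item conclude that $v$ is finite, that $\phi$ takes the value $v$, and that $\phi\geq v$ on $Q$;
\item find $O(1)$ hyperplanes that contain every $x\in Q\cap\dom\phi$ with $\phi(x)\le v$.
\end{enumerate}
\end{lemma}

\begin{proof}
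Let $(K_i)$ be the pattern of $q$. Let $\mathcal P_i$ be the set of open cells $P\subseteq K_i$ with $\dist(\pi_{K_i}\alpha_i(q),\pi_{K_i}(\overline P))\le\varepsilon$. It is non-empty because $\alpha_i(q)\in\cyl K_i$. Define the convex sum
\[\psi(x):=c\cdot x+\sum_{i=1}^nw_i\max_{P\in\mathcal P_i}\ell_P(\alpha_i(x)).\]
Let $\Sigma$ be the system of strict inequalities expressing that $x\in\inte Q$ and that $\alpha_i(x)\in\inte K_i$ for all $i$. Let $U$ be its solution set. We have three facts.
\begin{enumerate}[(A)]
\item $\psi\le\phi$ on $Q$. This follows from Lemma~\ref{lem:eps}(c).
\item $\psi(x)=\phi(x)$ if $x\in U$ lies on no wall. Indeed, each $\alpha_i(x)$ then lies in an open cell of $K_i$, and this cell belongs to $\mathcal P_i$.
\item If $x\in Q\cap\dom\phi$ and $\alpha_i(x)\notin\inte K_i$, then $x$ lies on a wall of the $i$-th term. For otherwise $\alpha_i(x)$ is interior to some body, and by Lemma~\ref{lem:eps}(b) this body is $K_i$.
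\end{enumerate}
To \emph{enforce} a subsystem of $\Sigma$ means to output the bounding hyperplanes of $Q$ and the walls of the terms from which the subsystem comes. By (C), all points of $Q\cap\dom\phi$ outside these hyperplanes satisfy the subsystem.

If $U=\emptyset$, we enforce an infeasible subsystem of size at most $d+1$, and obtain (ii) with $v=+\infty$. Otherwise let $v$ be the infimum of $\psi$ on $\overline U$. By (B) and the continuity of $\psi$ we have $\inf\phi\le v$. If $v=-\infty$, then (ii) holds trivially. If $v$ is finite, apply Lemma~\ref{lem:subgr} to $\theta(y)=\inf_{x\in\overline U}\psi(x+y)$.

Suppose that we get a subgradient $s\neq0$. Then $\psi(z)\geq\theta(z-x)\geq v+s\cdot(z-x)$ for all $z\in\R^d$ and $x\in U$. So $\mu:=\inf_{x\in U}s\cdot x$ is finite, and $\psi(z)\geq v+s\cdot z-\mu$. Since $U$ is open, $\Sigma$ is inconsistent with $s\cdot x\le\mu$. We find at most $d+1$ inequalities of $\Sigma$ that imply $s\cdot x>\mu$, and enforce them. By (A) we obtain (ii).

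Suppose now that $\theta$ is constant near $0$. By convexity $\theta\geq v$ everywhere, and hence $\psi\geq v$ everywhere. Let $A=\{\psi=v\}$. Apply Lemma~\ref{lem:subgr} to $y\mapsto\inf_{x\in\R^d}(\psi(x)+\psi(x+y))$, a function whose set of minimisers is $A-A$. If we get a subgradient $s\neq0$, then $s\cdot(z-z')\le0$ for all $z,z'\in A$. So $A$ lies in the hyperplane with normal $s$ through any minimiser of $\psi$, and this hyperplane gives (ii).

In the remaining case $A$ has non-empty interior. Moreover, $A-\overline U=\{\theta=v\}$ is a neighbourhood of $0$, so no hyperplane separates $A$ from $U$. Hence $U$ meets the interior of $A$, and (i) follows from (A) and (B).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
We show by induction on $d$ that Algorithm~\ref{alg} is correct. The restriction of $\phi$ to a hyperplane is an instance of $\LP(\Gamma)$ with $d-1$ variables. Every recorded value is at least $\inf\phi$, and the values marked as attained are values of $\phi$. By Lemmas~\ref{lem:cover} and~\ref{lem:window}, for every $x\in\dom\phi$ there is a recorded value $v$ such that either $\phi(x)>v$, or $\phi(x)=v$ and $v$ is marked as attained. So the output is correct. The recursion has $O(1)$ nodes, and each of them costs $O(n)$ operations.

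For the bit model, write the data over a common denominator, and replace Theorem~\ref{thm:MZ} by a polynomial-time algorithm for linear programming that returns basic solutions. Only $O(1)$ points, hyperplanes, and values are passed between the subroutines. Each is determined by $O(1)$ linear equations whose coefficients are sums of $O(n)$ products of boundedly many earlier numbers. So all numbers have length $O(|I|)$, and the dependence on $d$ is confined to a computable factor.
\end{proof}

\begin{algorithm}[ht]
\SetAlgoNoLine
\caption{Algorithm for $\LP(\Gamma)$ with tame cost functions}\label{alg}
\KwIn{an instance $\phi$ with $d$ variables.}
\KwOut{the infimum of $\phi$, and whether it is attained.}
\lIf{$d=0$}{\Return the value of $\phi$, marked as attained if it is finite}
compute windows $\mathcal W$ and hyperplanes $\mathcal E$ by Lemma~\ref{lem:cover}\;
\For{each window in $\mathcal W$}{
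apply Lemma~\ref{lem:window} and record $v$\;
in case (i) mark $v$ as attained; in case (ii) add the hyperplanes to $\mathcal E$\;}
\For{each $E\in\mathcal E$}{solve $\phi|_E$ recursively and record the result\;}
\Return the least recorded value, marked as attained if one of its records is\;
\end{algorithm}

\section{Cost Functions That Are Not Tame}\label{sec:hard}

We show that each violation of (T1)--(T3) allows us to choose an entry from a list using a bounded number of variables.

\begin{definition}
Let $y_1,\dots,y_M$ be integers and let $0<\eta<1/2$ be rational. A \emph{selector} is an instance $\Phi$ with at most six variables, together with rational points $b_1,\dots,b_M$ whose first coordinates are $y_1,\dots,y_M$, such that $\Phi\geq0$, $\Phi(b_j)\le\eta$ for all $j$, and
\[\Phi(x)<1\quad\Longrightarrow\quad|x_1-y_j|\le\eta\text{ for some }j.\]
\end{definition}

\begin{proposition}\label{prop:selector}
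If some function in $\Gamma$ is not tame, then selectors can be computed in time polynomial in the binary length of $y_1,\dots,y_M,\eta$.
\end{proposition}

All our constructions follow one scheme, which starts from the standard idea of encoding a choice by the vertices of a polytope. The remaining coordinates of $b_j$ are the $j$-th entries of at most five sequences. We confine $x$ to $\Delta=\conv\{b_1,\dots,b_M\}$; as the dimension is bounded, inequalities for $\Delta$ can be computed in polynomial time. Write $x\in\Delta$ as a convex combination $\sum_j\lambda_jb_j$. If $(\xi_j)$ is a linear combination of the chosen sequences and a constant sequence, then
\[\av{\xi_j}:=\sum_j\lambda_j\xi_j\]
is an affine function of $x$. Call $x$ \emph{concentrated} if it has a representation with $\lambda_j\geq1-\eta$ for some $j$. We may decrease $\eta$ at will. After dividing it by $1+2\max_j|y_j|$, it suffices for the last property of a selector that $\Phi\geq1$ at all points that are not concentrated.

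Let $g$ be a section of a function in $\Gamma$ that violates one of (T1)--(T3). Instances may contain terms $g\circ\alpha$, and also terms $(g-\ell)\circ\alpha$ with $\ell$ affine. Below, \emph{constants} depend only on $g$. Let $G$ be the union of the bodies of $g$, let $\HH$ be adapted to $g$, and let $\omega$ be a rational vector of norm $1$ that is parallel to no member of $\HH$. Outside the hyperplanes of $\HH$, the sets $G$ and $\dom g$ coincide. In particular:
\begin{equation}\label{eq:generic}
\parbox{0.85\textwidth}{if $g$ is finite at $|\HH|+1$ distinct points of a line with direction $\omega$, then one of these points lies in $G$.}
\end{equation}

\begin{lemma}\label{lem:T2}
Suppose that $g$ satisfies (T1) but not (T2). Then one can compute in polynomial time points $b_j$ as above and a sum of terms $g\circ\alpha$ that is finite at every $b_j$ and infinite at every point of $\Delta$ that is not concentrated.
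\end{lemma}

\begin{proof}
We first find bodies $K\neq K'$, a point $z$, vectors $r\in\rec K$ and $r'\in\rec K'$ with $z+r\in K$ and $z+r'\in K'$, and constants $\kappa\in(0,1)$, $c_0>0$, $Y_0\geq1$ such that
\begin{equation}\label{eq:gap}
\dist(z+Xr+Yr',G)\geq c_0\eta\qquad\text{if }Y\text{ is admissible and }1-\kappa\le X/Y\le1-\eta/4.
\end{equation}
Which values of $Y$ are admissible depends on the following two cases.

\emph{Case 1: some body $K'$ meets the cylinder of another body $K$.} Choose $z\in K'\cap\cyl K$ and $r'=0$. Choose $r\in\rec K$ with $z+r\in K$, and scale it so that the ray $z+Xr$ enters $K$ at $X=1$. For $X<1$ the distance from $z+Xr$ to $K$ is at least a constant multiple of $1-X$. For small $\kappa$, the segment $1-\kappa\le X\le1$ misses the other bodies. So \eqref{eq:gap} holds with $Y=Y_0=1$ as the only admissible value.

\emph{Case 2: no body meets the cylinder of another body.} Choose $K\ne K'$ and $z\in\cyl K\cap\cyl K'$, and then $r,r'$ as required. Let $A=z+\operatorname{span}(r,r')$. The bodies that miss $A$ have positive distance from $A$. If a body $K''$ meets $A$, then $tr+r'\in\rec K''$ for at most one $t$. Otherwise $r,r'\in L_{K''}$, so $\cyl K''$ would contain $A$ and meet both $K$ and $K'$.

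After multiplying $r$ by a suitable $t\geq1$, we thus have $r+r'\notin\rec K''$ for every body $K''$ that meets $A$. Each such body has a defining inequality $a\cdot y\le\beta$ with $a\cdot(r+r')>0$. If $\kappa$ is small and $X/Y\in[1-\kappa,1]$, then $z+Xr+Yr'$ violates this inequality by an amount that tends uniformly to infinity with $Y$. So for some $Y_0\geq 1$, \eqref{eq:gap} holds with all $Y\geq Y_0$ admissible.

\emph{The construction.} Assume $\eta\le\kappa$. Choose $p,p'$ with $z+r+p\in\inte K$ and $z+r'+p'\in\inte K'$. By convexity there is a constant $c_1>0$ such that, for $0<s\le1$ and $X,Y\geq1$, the balls of radius $c_1s$ around $z+Xr+sp$ and $z+Yr'+sp'$ lie in $K$ and $K'$, respectively. Fix a constant $\sigma\geq2$ with
\[c_1\sigma\geq2+2\|r\|+\|r'\|+\|p\|+\|p'\|.\]
Choose $\delta>0$ and then $\rho$, both of polynomial length, such that
\[\delta\sigma^M(1+\|p\|+\|p'\|)<\min(1,c_0\eta),\qquad\rho\geq\max(1/\delta,\,4Y_0/\eta).\]
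Put $\tau=\eta/(4M\rho^M)$ and $R=\rho^{2M}/\tau$, and let
\[b_j=(y_j,\ \sigma^j,\ \sigma^{-j},\ \rho^j,\ \rho^{-2j},\ R^{2j}).\]
Let $\mathcal B$ consist of the powers of $1-\kappa/2$, from $1$ down to the first one below $R^{-2M}\eta/4$. This set has polynomial size. For $a\in\{2,\dots,M\}$ and $B\in\mathcal B$ put
\[X_j=\rho^{j-a}+B\,R^{2(j-a)+1},\qquad Y_j=\begin{cases}1&\text{in Case 1,}\\ \rho^{2(a-j)-1}&\text{in Case 2,}\end{cases}\]
and define the affine map
\[\alpha_{a,B}(x)=z+\av{X_j}\,r+\av{Y_j}\,r'+\delta\av{\sigma^{j-a+1}}\,p+\delta\av{\sigma^{a-j}}\,p'.\]

If $j\geq a$, then $X_j\geq1$, and $\alpha_{a,B}(b_j)$ lies within $\delta(\|r'\|+\|p'\|)$ of a point $z+X_jr+sp$ with $\delta\sigma\le s\le1$. If $j<a$, then $Y_j\geq1$, and it lies within $\delta(2\|r\|+\|p\|)$ of a point $z+Y_jr'+sp'$ with $\delta\sigma\le s\le1$. In both cases the ball of radius $2\delta$ around $\alpha_{a,B}(b_j)$ lies in $G$.

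For each pair $(a,B)$ we include the terms $g(\alpha_{a,B}(x)+t\omega)$ for $|\HH|+1$ distinct values $t\in(0,\delta]$. We avoid the at most $M|\HH|$ values for which some $b_j$ is mapped to a hyperplane of $\HH$. Then all terms are finite at all $b_j$.

\emph{Correctness.} Suppose that all terms are finite at $x=\sum_j\lambda_jb_j$, and that all $\lambda_j<1-\eta$. By \eqref{eq:generic} and the choice of $\delta$, for all $a$ and $B$ we have
\begin{equation}\label{eq:near}
\dist(z+\av{X_j}r+\av{Y_j}r',\,G)<c_0\eta.
\end{equation}
Let $a$ be the largest index with $\lambda_a\geq\tau$. Then $\sum_{j>a}\lambda_j\rho^{j-a}\le\eta/4$. Hence $\sum_{j<a}\lambda_j>\eta/2$, and in particular $a\geq2$. It follows that $\av{Y_j}$ is admissible, and $1\le\av{Y_j}\le\rho^{2M}$.

Consider the ratio $\av{X_j}/\av{Y_j}$ as $B$ decreases through $\mathcal B$. For $B=1$ it is at least $\tau R/\rho^{2M}=1$. For the smallest $B$ it is at most
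\[1/\rho+\lambda_a+\eta/4+\eta/4\le1-\eta/4.\]
In each step it is multiplied by at least $1-\kappa/2$. So the first value that is at most $1-\eta/4$ is at least $(1-\kappa/2)(1-\eta/4)\geq1-\kappa$. For this $B$, \eqref{eq:near} contradicts \eqref{eq:gap}.
\end{proof}

\begin{lemma}\label{lem:T1}
The conclusion of Lemma~\ref{lem:T2} also holds if $g$ violates (T1).
\end{lemma}

\begin{proof}
A closed, connected, locally convex subset of $\R^m$ is convex \cite{Tietze}. So $G$ fails to be locally convex at some point $z$. Near $z$, the set $\dom g$ coincides with $z+D$ for a cone $D$, and $G$ coincides with $z+C$, where $C$ is the closure of the interior of $D$. These cones depend only on the cell of $z$, so we may take $z$ rational.

Since $C$ is closed and not convex, there are rational $p,q\in\inte D$ with $p+q\notin C$. We may assume that $q$ is parallel to no member of $\HH$. Consider the unary relation $g_0=\{X\mid q+Xp\in D\}$. It contains all $X$ near $0$ and all large $X$, but only finitely many $X$ near $1$. So $g_0$ has an unbounded body and a further body. Thus it satisfies (T1) and violates (T2), and the construction of Lemma~\ref{lem:T2} applies to it.

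Let $T\geq1$ bound the absolute values on $\Delta$ of the arguments of the resulting terms. For a small constant $s_0>0$ and $|X|\le T$, the value $g_0(X)$ is finite if, and only if, $g(z+(s_0/T)(q+Xp))$ is finite. We substitute the latter for the former.
\end{proof}

\begin{lemma}\label{lem:hat}
Let $K$ be a convex body of a PL function $g$, and suppose that $g\geq\ell_P$ near $\overline P$ for every chamber $P\subseteq K$. Then there is a continuous convex PL function $\hat g\le g$ on $K$ that agrees with $g$ on the open cells in $K$. Moreover, $g\geq\ell_P$ near all of $K$ for every chamber $P\subseteq K$.
\end{lemma}

\begin{proof}
For $y\in K$, let $m_y$ be the maximum of the functions $\ell_{P'}$ over all open cells $P'\subseteq K$ with $y\in\overline{P'}$. Near $y$ we have $g\geq m_y$, with equality on these cells. So the restriction of $g$ to the open cells in $K$ extends to a continuous function $\hat g\le g$ on $K$, which agrees with $m_y$ near $y$. It is locally convex, hence convex.

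Let $P\subseteq K$ be a chamber. Then $\hat g=\ell_P$ on $P$, and therefore $\hat g\geq\ell_P$ on $K$. If $\hat g(y)>\ell_P(y)$, then $m_y>\ell_P$ near $y$. If $\hat g(y)=\ell_P(y)$, then $\hat g=\ell_P$ on $\conv(P\cup\{y\})$, so $\ell_P$ is one of the functions defining $m_y$. In both cases $g\geq\ell_P$ near $y$.
\end{proof}

\begin{lemma}\label{lem:T3}
If $g$ satisfies (T1) and (T2) but not (T3), then selectors can be computed in polynomial time.
\end{lemma}

\begin{proof}
There are a chamber $P$ in a body $K$, and rational $z\in\overline P$ and $v\in L_K$, such that $z+v$ lies in the closure of $\{g<\ell_P\}$. If possible, we choose these data with $v=0$. Subtracting $\ell_P$, we may assume that $g=0$ on $P$.

Choose $e$ such that $g(z+v+se)<0$ for all $s\in(0,1]$, and $p$ such that $z+p\in P$. After shortening $e$, we have $z+p+te\in P$ for all $t\in[0,1]$. By convexity,
\begin{equation}\label{eq:inP}
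z+\delta(e+Xp)\in P\qquad\text{whenever }X\geq1\text{ and }0<\delta X\le1.
\end{equation}

\emph{Case 1: $v=0$.} Put $\delta=1/(1+M^2/\eta)$ and $\chi(X)=g(z+\delta(e+Xp))$. Then $\chi(0)<0$, and $\chi=0$ on $[1,1/\delta]$. Let $-\beta<0$ be the infimum of $\chi$ on $[0,1]$. As $\chi$ is a PL function of one variable, we can compute $\beta$ and a point $X_0\in[0,1]$ with $\chi(X_0)\le-(1-\eta)\beta$. Let $b_j=(y_j,j,j^2)$, and on $\Delta$ let
\[\Phi(x)=1+\frac1\beta\sum_{i=1}^M\chi\big(X_0+\av{(j-i)^2}/\eta\big).\]
If the $i$-th summand is non-zero, then $1-\lambda_i\le\av{(j-i)^2}<\eta$. This happens for at most one $i$. So $\Phi\geq0$, $\Phi(b_j)\le\eta$ for all $j$, and $\Phi=1$ at the points that are not concentrated.

\emph{Case 2: $v=0$ is not possible for any chamber.} Then Lemma~\ref{lem:hat} applies, and the closure of $\{g<0\}$ misses $K$. Together with (T2), this gives a constant $c_0>0$ such that $g\geq0$ within distance $c_0$ of $K$, and no other body comes within distance $c_0$ of $\cyl K$.

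Choose $r\in\rec K$ with $v+r\in\rec K$. Choose $\delta>0$ with $\delta M^2\le1$ and $\delta(\|e\|+M^2\|p\|)<c_0/2$. For $\rho\geq2$, let $b_j=(y_j,j,j^2,\rho^j,\rho^{2j})$ and
\[\alpha_i(x)=z+\delta\big(e+\av{(j-i)^2}\,p\big)+\av{\rho^{j-i}}\,v+\av{\rho^{j-i}(\rho^{j-i}-1)}\,r\qquad(1\le i\le M).\]
The image $\alpha_i(\Delta)$ lies within distance $c_0/2$ of $\cyl K$, and $g(\alpha_i(b_i))=g(z+v+\delta e)<0$. At $b_j$ with $j\neq i$, the first two summands give a point of $P$, by \eqref{eq:inP}. For $j>i$ the remainder lies in $\rec K$, so $\alpha_i(b_j)\in\inte K$. For $j<i$ the remainder has norm at most $(\|v\|+\|r\|)/\rho$, and we choose $\rho$, of polynomial length, so large that $\alpha_i(b_j)\in P$.

Define
\[h_i(x)=\sum_tg\big(\alpha_i(x)+t\av{(j-i)^2}\,\omega\big),\]
where $t$ takes $|\HH|+1$ distinct positive values with $tM^2<c_0/2$. We choose these values so that at $b_j$, for $j\neq i$, the arguments stay in $P$ or $\inte K$, respectively, and avoid the hyperplanes of $\HH$. Then $h_i(b_j)$ is zero for $j<i$, negative for $j=i$, and finite for $j>i$.

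We claim that $h_i\geq0$ on $\Delta\setminus\{b_i\}$. At such a point $\av{(j-i)^2}>0$, so the arguments of $g$ are distinct. If $h_i$ is finite there, then by \eqref{eq:generic} one of the arguments lies in $G$. It is within distance $c_0$ of $\cyl K$, so it lies in $K$. All arguments are then within distance $c_0$ of $K$, and the claim follows.

Finally, define positive weights successively by
\[w_j\,|h_j(b_j)|=1+\sum_{i<j}w_ih_i(b_j).\]
They solve a non-singular linear system, so they have polynomial length. The function $\Phi=1+\sum_iw_ih_i$ vanishes at every $b_j$ and is at least $1$ elsewhere on $\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:selector}]
One of Lemmas~\ref{lem:T2}, \ref{lem:T1}, and~\ref{lem:T3} applies to $g$. In the first two cases, the finite values of the sum on $\Delta$ are bounded in absolute value by a number that can be computed in polynomial time. We scale the sum so that these values lie in $[-\eta/2,\eta/2]$, and add $\eta/2$.
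\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Given an instance of $k$-\textsc{Sum}, take a selector with $\eta=1/(4k)$ for each list, on disjoint sets of variables. Add up the selectors, and require by two inequalities that their first variables sum to the target.

If the instance has a solution, the corresponding points $b_j$ have total cost at most $1/4$. Conversely, suppose that some point has cost less than $1$. Then each selector has a value less than $1$, so its first variable is within $\eta$ of an entry of its list. The sum of these entries is an integer within $1/4$ of the target, and hence equals the target.

The new instance has at most $6k$ variables, and it is computed in polynomial time with an exponent independent of $k$. Both assertions now follow from Theorem~\ref{thm:ksum}.
\end{proof}

\section{Integer Programming with Fixed Number of Variables}

\begin{theorem}\label{thm:int}
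Let $\Gamma$ be a finite set of PL functions.
\begin{enumerate}[(1)]
\item If every function in $\Gamma$ is strongly tame, then $\IP(\Gamma)$ can be solved in time $C(d)\,|I|^{O(1)}$, where $C$ is computable and the exponent does not depend on $d$.
\item Otherwise $\IP(\Gamma)$ is W[1]-hard with parameter $d$. Under ETH there is $\gamma>0$ such that, for all large $d$, the instances with $d$ variables cannot be solved in time $O(|I|^{\gamma d})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The finite values of $\phi$ on $\Z^d$ have a common denominator, so a finite infimum is attained. We follow Algorithm~\ref{alg}. If a hyperplane contains integer points, the Euclidean algorithm gives an affine parametrisation of them by $\Z^{d-1}$, whose length is linear in that of the hyperplane for fixed $d$. So only the treatment of a window has to be changed.

Let $\psi$, $\Sigma$, and $U$ be as in the proof of Lemma~\ref{lem:window}. By strong tameness $\phi$ is continuous on $U$, so (B) gives $\phi=\psi$ on all of $U$. We compute
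\[v=\inf\{\psi(x)\mid x\in U\cap\Z^d\}\]
with Lenstra's algorithm for mixed integer programs \cite{Lenstra}. Here the strict inequalities are rounded to weak ones, and there is one continuous variable for each maximum in $\psi$. We record $v$, and we are done if $v=-\infty$.

Otherwise the convex set $\{\psi<v\}$ contains no integer solution of $\Sigma$. Deleting inequalities one at a time, with one call of Lenstra's algorithm each, we find an inclusion-minimal subsystem with the same property. By Theorem~\ref{thm:helly}(b) it has at most $2^d$ inequalities, and we enforce it. By (A) and (C), every integer point of the window outside the resulting hyperplanes has cost at least $v$. Correctness and the time bound follow as before.

(2) Suppose first that some function in $\Gamma$ is not tame. In the reduction of Section~\ref{sec:hard} substitute $x/D$ for $x$, where $D$ is a common denominator of all points $b_j$. Solutions of $k$-\textsc{Sum} then give integer points, and the converse direction is unaffected.

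Suppose now that all functions are tame, but that some section $g$ fails to be finite and continuous on the interior of a body $K$. By (T3), Lemma~\ref{lem:hat} applies, and there is a rational $z\in\inte K$ with $g(z)>\hat g(z)$. For small $t\ne0$ the point $z+t\omega$ lies in an open cell of $K$, where $g=\hat g$. Put $\beta=\min(1,g(z)-\hat g(z))$, $T=M+M^3$, and
\[\chi(t)=\big(g(z+\delta t\omega)-\hat g(z)\big)/\beta.\]
Then $\chi(0)\geq1$. For a small $\delta>0$ of polynomial length we also have $|\chi(t)|\le\eta/(2T)$ whenever $0<|t|\le T$. Let $b_j=(y_j,j,j^2)$, and on $\Delta$ let
\[\Phi(x)=\frac\eta2+\sum_t\chi(x_2+Mx_3-t),\]
where $t$ ranges over the elements of $\{1,\dots,T\}$ that are not of the form $j+Mj^2$ with $1\le j\le M$. Then $\Phi\geq0$ and $\Phi(b_j)\le\eta$.

Let $x\in\Delta$ be an integer point with $\Phi(x)<1$. Then $x_2+Mx_3=i+Mi^2$ for some $i\in\{1,\dots,M\}$. As $1\le x_2\le M$, this gives $(x_2,x_3)=(i,i^2)$. So $\av{(j-i)^2}=0$, and $x=b_i$. Thus $\Phi$ acts as a selector on integer points, and the same reduction from $k$-\textsc{Sum} applies.
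\end{proof}

\section{Conclusion and Future Work}

Assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, we have determined the finite sets of PL cost functions that can be added to linear or integer programming, with arbitrary affine arguments and positive weights, without losing fixed-parameter tractability in the number of variables. Since the criteria concern one function at a time, the union of two tractable sets is again tractable.

Our bound $C(d)$ comes from Ramsey's theorem and is very large, and it would be interesting to know whether $2^{d^{O(1)}}$ is possible. Our reductions use numbers written in binary, and they use the linear inequalities and the linear objective. The classification remains open if any of these is withdrawn. Finally, semialgebraic cost functions were proposed in \cite{BMV} as the next class to study. Our proofs rely on the fact that disjoint closed polyhedra have positive distance, which fails for semialgebraic sets, and we do not know whether a similar dichotomy holds for that class.

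\begin{thebibliography}{99}

\bibitem{ALW} A.~Abboud, K.~Lewi, and R.~Williams. Losing weight by gaining edges. In {\em Proceedings of ESA}, pages 1--12, 2014.

\bibitem{Amenta94} N.~Amenta. Helly-type theorems and generalized linear programming. {\em Discrete Comput. Geom.}, 12:241--261, 1994.

\bibitem{Amenta96} N.~Amenta. A short proof of an interesting Helly-type theorem. {\em Discrete Comput. Geom.}, 15:423--427, 1996.

\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. {\em J. Comput. Syst. Sci.}, 74(1):97--114, 2008.

\bibitem{BJO} M.~Bodirsky, P.~Jonsson, and T.~von Oertzen. Essential convexity and complexity of semi-algebraic constraints. {\em Log. Methods Comput. Sci.}, 8(4), 2012.

\bibitem{BMVrelax} M.~Bodirsky, M.~Mamino, and C.~Viola. Piecewise linear valued CSPs solvable by linear programming relaxation. arXiv:1912.09298, 2019.

\bibitem{BMV} M.~Bodirsky, M.~Mamino, and C.~Viola. Piecewise linear valued constraint satisfaction problems with fixed number of variables. arXiv:2003.00963, 2020.

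\bibitem{CM} B.~Chazelle and J.~Matou\v{s}ek. On linear-time deterministic algorithms for optimization problems in fixed dimension. {\em J. Algorithms}, 21(3):579--597, 1996.

\bibitem{Clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. {\em J. ACM}, 42(2):488--499, 1995.

\bibitem{Doignon} J.-P. Doignon. Convexity in cristallographical lattices. {\em J. Geom.}, 3:71--85, 1973.

\bibitem{DF} R.~G. Downey and M.~R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. {\em Theoret. Comput. Sci.}, 141:109--131, 1995.

\bibitem{FGHS} V.~Froese, M.~Grillo, C.~Hertrich, and M.~Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849, 2025.

\bibitem{GKR} P.~Giannopoulos, C.~Knauer, and G.~Rote. The parameterized complexity of some geometric problems in unbounded dimension. In {\em Proceedings of IWPEC}, pages 198--209, 2009.

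\bibitem{JT} P.~Jonsson and J.~Thapper. Constraint satisfaction and semilinear expansions of addition over the rationals and the reals. arXiv:1506.00479, 2015.

\bibitem{KP} L.~Khachiyan and L.~Porkolab. Integer optimization on convex semialgebraic sets. {\em Discrete Comput. Geom.}, 23:207--224, 2000.

\bibitem{KKW} C.~Knauer, S.~K\"onig, and D.~Werner. Fixed-parameter complexity and approximability of norm maximization. {\em Discrete Comput. Geom.}, 53:276--295, 2015.

\bibitem{Lenstra} H.~W. Lenstra. Integer programming with a fixed number of variables. {\em Math. Oper. Res.}, 8(4):538--548, 1983.

\bibitem{Matousek} J.~Matou\v{s}ek. Approximations and optimal geometric divide-and-conquer. {\em J. Comput. Syst. Sci.}, 50(2):203--208, 1995.

\bibitem{Megiddo} N.~Megiddo. Linear programming in linear time when the dimension is fixed. {\em J. ACM}, 31(1):114--127, 1984.

\bibitem{Nesterov} Yu.~Nesterov. Lexicographic differentiation of nonsmooth functions. {\em Math. Program.}, 104:669--700, 2005.

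\bibitem{PW} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster SAT algorithms. In {\em Proceedings of SODA}, pages 1065--1075, 2010.

\bibitem{Tietze} H.~Tietze. \"Uber Konvexheit im kleinen und im gro{\ss}en und \"uber gewisse den Punkten einer Menge zugeordnete Dimensionszahlen. {\em Math. Z.}, 28:697--707, 1928.

\bibitem{Zemel} E.~Zemel. An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. {\em Inform. Process. Lett.}, 18(3):123--128, 1984.

\end{thebibliography}

\end{document}
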